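# Linear Attention Trained for One Step Can Be Repeated Forever on Most Gaussian Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear self-attention layer trained on regression tasks performs one step of preconditioned gradient descent. Nothing in its training loss asks for this step to be stable under repetition, and von Oswald et al. (2023) had to dampen it before they could repeat it. We show that for Gaussian inputs, stability comes anyway. For every context length $N$, dimension, covariance and noise level, the loss-minimizing layer has expected sharpness below the stability threshold 2. Repeated forever, it converges on more than half of all prompts, and dampening by a factor $\lambda<1$ leaves a failure probability of at most $e^{-(N+1)(1-\lambda)^2}$. For noiseless, well-conditioned tasks with dimension proportional to $N$, the threshold is reached when $N$ equals the effective rank of the task, and the failure probability then tends to about $0.168$. The original experiment, with as many examples as dimensions, lies on this critical line. For noiseless Gaussian tasks with any covariance, we also bound the expected loss along the repetitions from both sides. The input law matters: unit-norm inputs can require dampening of order $\log\log N/\log N$, and for unrestricted inputs no dampening suffices.

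## 1 Introduction

One linear self-attention (LSA) layer can carry out a step of gradient descent (GD) on the regression problem in its context, and training finds this step (von Oswald et al., 2023). To test whether the layer had learned an update rule, those authors applied it again and again to its own output. The average loss of this *roll-out* diverged quickly. Once the update was multiplied by a dampening factor of 0.75, the loss fell for 50 steps.

The obvious explanation is that a step tuned for a single use overshoots. A learning rate found by line search can indeed overshoot by an arbitrarily large factor. We show that the preconditioner learned by an LSA layer behaves differently. On Gaussian inputs it can reach the edge of stability, but on average it never crosses it.

Our contributions are the following:

- For Gaussian inputs, we prove that the trained layer can be repeated forever on most prompts, and we bound the dampening that the other prompts need. The bounds hold at finite size and depend on neither the dimension nor the covariance.
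- For noiseless, well-conditioned tasks in high dimension, we locate the edge of stability at "context length equals effective rank" and compute the limiting probability of convergence around it.
- For noiseless Gaussian tasks, we bound the expected loss from both sides through one explicit function. Order $\sqrt N$ repetitions are always safe, and order $N^{2/3}$ are safe for well-conditioned critical tasks. Both orders are sharp up to logarithms.
- We determine the worst-case dampening for unit-norm inputs. For unrestricted inputs, we show that the trained layer can increase the in-context loss on nearly every prompt.

The optimal single layer is known (Ahn et al., 2023; Mahankali et al., 2024; Zhang et al., 2024; Wu et al., 2024). Gatmiry et al. (2024) analyze looped models when the context is much longer than the dimension. Bordelon et al. (2025) compute their high-dimensional loss at fixed depth. The closest work is Xiao and Li (2026), who study what a looped layer converges to *on the event that* it is a contraction. In their experiments they halve the one-step optimum to secure that event. To our knowledge, the following has not been asked.

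**Question.** *Does minimizing the one-layer loss itself produce an update that can be repeated?*

We borrow the term *edge of stability* from Cohen et al. (2021), who use it for training dynamics. Here it refers to the forward pass.

## 2 A trained layer *can* be repeated

A prompt consists of context tokens $(x_i,y_i)$, $i\le N$, and a query token $(x_{\rm test},0)$. Only context tokens supply keys and values, and there are no biases. The inputs are i.i.d. in $\mathbb R^d$, with finite fourth moments and $\Sigma=\mathbb E\,xx^\top\succ0$. The targets are $y_i=w^\top x_i+\xi_i$, with independent $w\sim\mathcal N(0,T)$, $T\succ0$, and $\xi_i\sim\mathcal N(0,\sigma^2)$. We scale them so that $\mathbb E y_i^2=1$.

### The roll-out of a trained layer

We call a layer *trained* if it minimizes the expected squared error on the query among LSA layers with any number of heads. Such a layer predicts $x_{\rm test}^\top\Gamma b$, where
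$$b=\sum_i y_ix_i,\qquad \Gamma=\mathbb E[wb^\top]\,\mathbb E[bb^\top]^{-1}.\tag{1}$$
One head realizes this with $W_K^\top W_Q=\operatorname{diag}(\Gamma^\top,0)$ and $PW_V=\operatorname{diag}(0,-1)$. The prediction is minus the last entry of the query token. The loss does not see the weights that modify inputs or use a target as an attention query. We set those to zero, as in the original construction.

Repeating the layer with dampening $\lambda>0$ computes
$$w_{k+1}=w_k+\lambda\,\Gamma\sum_i(y_i-w_k^\top x_i)\,x_i,\qquad w_0=0.$$
Let $X$ have rows $x_i^\top$. When $\Gamma$ is symmetric positive definite, define the *sharpness* $\Lambda=\lambda_{\max}(X\Gamma X^\top)$. The roll-out converges to a least-squares fit if $\lambda\Lambda<2$. It diverges almost surely if $\lambda\Lambda>2$ (Appendix A.1).

For $\lambda=1$, let $L_K=\mathbb E[((w_K-w)^\top x_{\rm test})^2]$. Let $R_K$ be the same expectation conditional on $X$.

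### Gaussian inputs keep the expected sharpness below 2

Let $x_i\sim\mathcal N(0,\Sigma)$ and put $n=N+1$. Then $\Gamma=(n\Sigma+T^{-1})^{-1}$. Let $p_1\ge\dots\ge p_d$ be the eigenvalues of $\Pi=\Sigma^{1/2}T\Sigma^{1/2}$, so that $\sum_i p_i=1-\sigma^2$. Define
$$a_i=n+\frac1{p_i},\qquad M=a_1,\qquad z(m)=\frac Nm+\sum_i\frac1{a_i-m}\quad(0<m<M).$$
The function $z$ is strictly convex. Write $z_*$ for its minimum.

**Proposition 1.** *For Gaussian inputs and all $N,d,\Sigma,T,\sigma$:*

*(a) $\mathbb E\Lambda\le z_*\le z(n)=2-\frac1n-\sigma^2$.*

*(b) The undampened roll-out converges with probability greater than $1/2$.*

*(c) For $0<\lambda<1$, it fails to converge with probability at most $e^{-n(1-\lambda)^2}$.*

*(d) If $\sigma=0$, then $\mathbb E\big[\mathbf 1\{\Lambda\le2\}\sup_{K\ge1}R_K\big]\le4L_1$.*

The proof is in Appendix A.3. Three comments help to read the statement.

- **Where the 2 comes from.** Informally, a Gaussian design stretches a vector by at most a sum of two terms, one from the population covariance and one from sampling fluctuations. The trained layer divides by the sum of their squares, and $(s+t)^2\le2(s^2+t^2)$.
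- **Line search has no such guarantee.** For $T\propto I$ and $\sigma=0$, the best *scalar* step is $\operatorname{tr}\Sigma^2/(n\operatorname{tr}\Sigma^3+\operatorname{tr}\Sigma\operatorname{tr}\Sigma^2)$. As $N\to\infty$, its sharpness tends to $\|\Sigma\|\operatorname{tr}\Sigma^2/\operatorname{tr}\Sigma^3$. For $\Sigma=\operatorname{diag}(1,j^{-1}I_{j^3})$ this equals $(1+j)/2$, which is unbounded in $j$.
- **Convergence and test loss.** Part (d) says that, without noise, stable prompts lose at most a constant factor on average, however long we iterate. With noise, a convergent roll-out can overfit (Xiao and Li, 2026).

## 3 Trained layers *do* reach the edge of stability

Let $r=1/\sum_i p_i^2$ be the effective rank of the task. We have
$$z'(n)=\frac1r-\frac N{n^2}.$$
So the bound $z_*\le z(n)$ is an equality exactly when $r=n^2/N\approx N$.

Call a sequence of Gaussian tasks with $N\to\infty$ *regular* if $\sigma=0$, the ratio $d/N$ has a positive finite limit, and all $Np_i$ lie in a fixed compact subset of $(0,\infty)$. Let $F_1$ be the Tracy–Widom distribution function for real matrices.

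**Proposition 2.** *For a regular sequence put $t=N^{1/3}(N/r-1)$ and $\chi=1+N^2\sum_i p_i^3$.*

*(a) If $t$ stays bounded and $\lambda=1-\delta N^{-2/3}$ with $\delta$ fixed, the roll-out converges with probability*
$$F_1\!\left(\frac{2\delta}{\chi^{1/3}}+\frac{t^2}{4\chi^{4/3}}\right)+o(1).$$
*This also holds for inputs uniform on $[-1,1]^d$ with $T\propto I$ and $\sigma=0$, where $r=d$.*

*(b) If $|t|\to\infty$, the undampened roll-out converges with probability tending to 1.*

The proof is in Appendix A.4.

- **The original experiment is critical.** It uses noiseless uniform inputs with $N=d$. Along this line, the undampened layer diverges on a fraction of prompts tending to $1-F_1(0)\approx0.168$, and these prompts eventually dominate the average loss. The result is asymptotic and does not predict the value 0.75 used at $N=10$.
- **Dampening is a finite-size correction.** Take isotropic noiseless Gaussian tasks with $d/N\to c$. The loss after $K$ dampened steps tends to $\int(1-\lambda s/(1+c))^{2K}\mu_c(ds)$, where $\mu_c$ is the Marchenko–Pastur law (compare Bordelon et al., 2025). This is convex in $\lambda$. Its derivative vanishes at $\lambda=1$, because $s\,\mu_c(ds)$ is a semicircle law centered at $1+c$. So in this limit the best dampening is 1 for every fixed $K$.

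### How many repetitions does the expected loss survive?

Gaussian prompts are unstable with positive probability, so $L_K\to\infty$ as $K\to\infty$. The onset of this growth is governed by
$$H(\theta)=\min_{0<m<M-\theta}\ \frac12\int_m^{m+\theta}\big(z(s)-2\big)\,ds,\qquad0<\theta<M.$$

**Proposition 3.** *Let the inputs be Gaussian and $\sigma=0$. There is a universal constant $C$ such that, for all $N,d,\Sigma,T$ and $3\le K<M/8$,*
$$M^{-C}e^{2H(K/3)}-1\ \le\ L_K\ \le\ 16L_1\sqrt{1+e^{H(8K)}}.\tag{2}$$
*The upper bound holds for all $1\le K<M/8$. In particular:*

*(a) For every covariance, $L_K\le24L_1$ when $1\le K\le\sqrt N/16$. For large $N$ there are covariances with $L_K\ge N$ at some $K=O(\sqrt{N\log N})$.*

*(b) Along a regular sequence there are constants $c',C'>0$ such that, for large $N$,*
$$L_K\le C'L_1\quad\text{if }1\le K\le c'\max\{|N-r|,\,N^{2/3}\},$$
$$L_K\ge N\quad\text{if }C'\max\{|N-r|,\,(N^2\log N)^{1/3}\}\le K<M/8.$$

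The proof is in Appendix A.5. Part (b) makes an unusual prediction. Starting from $N=r$, either adding or removing a constant fraction of the context examples, and retraining, extends the safe roll-out from about $N^{2/3}$ steps to order $N$.

## 4 Does the guarantee extend to all inputs?

It does not. Unit-norm inputs, such as those produced by a normalization layer, retain a weaker form of it. Unrestricted inputs retain none.

**Proposition 4.** *Let $T\propto I$, $\sigma=0$, and fix $0<\varepsilon<1$.*

*(a) With $\lambda=(2-\varepsilon)\log\log N/\log N$, the roll-out converges with probability tending to 1, uniformly over all dimensions and all input laws on the unit sphere. With $2+\varepsilon$ in place of $2-\varepsilon$, it diverges with probability tending to 1 for uniform one-hot inputs of a suitable dimension proportional to $N$.*

*(b) For every $N$ there is an input law on three points of $\mathbb R^2$ with the following property. With probability at least $1-\varepsilon$, every application of the trained layer increases the in-context loss, and the roll-out diverges for every $\lambda>0$.*

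The proof is in Appendix A.6. In part (b), rare large inputs determine $\Gamma$, which is then not symmetric. The layer is optimal on average, yet it moves uphill on typical prompts.

## 5 Discussion

On Gaussian regression tasks, a single trained layer is an iterative solver for most prompts, although it was never trained to be one. The divergence seen by von Oswald et al. (2023) has a different explanation from systematic overshooting. With as many examples as dimensions, the learned step sits at the stability threshold, and fluctuations carry a minority of prompts across it.

Our results concern global minimizers of the population loss for one linear layer, and we report no experiments. Three questions remain open.

1. Can the constant $1/2$ in Proposition 1(b) be raised to $F_1(0)$? Proposition 2 shows that nothing larger is possible.
2. Can the gap between $K/3$ and $8K$ in (2) be closed?
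3. What holds after training with several loops? Xiao and Li (2026) observe negative learned weights there, so an analogue of Proposition 1 may need a positivity constraint.

## References

- Ahn, Cheng, Daneshmand, Sra (2023). Transformers learn to implement preconditioned gradient descent for in-context learning. NeurIPS.
- Bordelon, Letey, Pehlevan (2025). Theory of scaling laws for in-context regression. arXiv:2510.01098.
- Cohen, Kaur, Li, Kolter, Talwalkar (2021). Gradient descent on neural networks typically occurs at the edge of stability. ICLR.
- Emrah, Janjigian, Seppäläinen (2020). Right-tail moderate deviations in the exponential last-passage percolation. arXiv preprint.
- Gatmiry, Saunshi, Reddi, Jegelka, Kumar (2024). Can looped Transformers learn to implement multi-step gradient descent for in-context learning? ICML.
- Gordon (1985). Some inequalities for Gaussian processes and applications. Israel J. Math. 50.
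- Hanlon, Stanley, Stembridge (1992). Some combinatorial aspects of the spectra of normally distributed random matrices. Contemp. Math. 138.
- Husson, McKenna (2023). Large deviations for the largest eigenvalue of generalized sample covariance matrices. arXiv:2302.02847.
- Kwapień (1994). A remark on the median and the expectation of convex functions of Gaussian vectors. Probability in Banach Spaces 9.
- Lee, Schnelli (2016). Tracy–Widom distribution for the largest eigenvalue of real sample covariance matrices with general population. arXiv:1409.4979.
- Macdonald (1995). *Symmetric Functions and Hall Polynomials*, 2nd ed.
- Mahankali, Hashimoto, Ma (2024). One step of gradient descent is provably the optimal in-context learner with one layer of linear self-attention. ICLR.
- Raab, Steger (1998). "Balls into bins": a simple and tight analysis. RANDOM.
- Stojnic (2026). An RDT based approach to large deviations of Wishart and Wigner matrices spectral edges. arXiv:2606.25501.
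- Tropp (2015). *An Introduction to Matrix Concentration Inequalities.*
- von Oswald, Niklasson, Randazzo, Sacramento, Mordvintsev, Zhmoginov, Vladymyrov (2023). Transformers learn in-context by gradient descent. ICML.
- Wu, Zou, Chen, Braverman, Gu, Bartlett (2024). How many pretraining tasks are needed for in-context learning of linear regression? ICLR.
- Xiao, Li (2026). When looping breaks benign overfitting. arXiv:2612.33405.
- Zhang, Frei, Bartlett (2024). Trained Transformers learn linear models in-context. JMLR.

## A Appendix

The constants $c,C>0$ may change from line to line. They are universal, except that along a regular sequence they may depend on the sequence.

### A.1 The trained layer and its roll-out

We recall the known derivation of (1). Any LSA layer predicts $x_{\rm test}^\top\sum_iq(x_i,y_i)$, where $q$ is a vector of quadratic forms. The terms of type $xx$ and $yy$ are even under $(w,\xi)\mapsto(-w,-\xi)$. They are therefore orthogonal to $w$ and to the terms of type $yx$, and can only add to the loss.

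What remains is the linear regression of $w$ on $b$, which gives (1). The moments are
$$\mathbb E[wb^\top]=NT\Sigma,\qquad\mathbb E[bb^\top]=N(N-1)\Sigma T\Sigma+N\,\mathbb E[(x^\top Tx+\sigma^2)xx^\top].\tag{3}$$
For Gaussian inputs the last expectation is $2\Sigma T\Sigma+\Sigma$, so $\Gamma=(n\Sigma+T^{-1})^{-1}$. Rescaling the targets does not change $\Gamma$.

Put $B=X\Gamma X^\top$. The residuals are $y-Xw_k=(I-\lambda B)^ky$, and
$$w_k=\lambda\Gamma X^\top\sum_{j<k}(I-\lambda B)^jy.$$
If $\Gamma\succ0$, then $X^\top$ annihilates $\ker B$, so $w_k$ converges when $\lambda\Lambda<2$. Given $X$, the vector $y$ is Gaussian, and the range of its covariance contains that of $B$. It almost surely has a component along the top eigenvector of $B$, which gives divergence when $\lambda\Lambda>2$.

For Gaussian inputs, choose coordinates in which $\Pi$ is diagonal, and set
$$G=X\Sigma^{-1/2},\quad D=\Sigma^{1/2}\Gamma\Sigma^{1/2}=\operatorname{diag}(1/a_i),\quad W=G^\top G,\quad A=D^{1/2}WD^{1/2}.$$
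Then $G$ has i.i.d. standard normal entries, $B=GDG^\top$ and $\Lambda=\|A\|$. We will use
$$D\preceq\Pi,\qquad D\preceq I/n,\qquad\operatorname{tr}D\le1,\qquad M\ge N+2.$$
For $\sigma=0$,
$$R_K=\|(I-DW)^K\Pi^{1/2}\|_F^2=\|D^{1/2}(I-A)^KD^{-1/2}\Pi^{1/2}\|_F^2.\tag{4}$$

### A.2 Exponential moments of the sharpness

We need two finite-size estimates for Wishart matrices. We prove them here as tools and claim no priority for them. The first uses the comparison processes of Gordon (1985). Stojnic (2026) uses such a comparison for large deviations in the white case. Its right-hand side parallels an identity for last-passage percolation in Emrah et al. (2020), and Husson and McKenna (2023) prove the asymptotic large deviation principle.

**Lemma 1.** *If $m>0$, $\theta\ge0$ and $m+\theta<M$, then $\mathbb Ee^{\theta\Lambda/2}\le\exp\big(\frac12\int_m^{m+\theta}z\big)$. Hence $\mathbb Ee^{\theta(\Lambda-2)/2}\le e^{H(\theta)}$.*

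*Proof.* With $\omega$ ranging over unit vectors in $\mathbb R^N$ and $v$ over $\mathbb R^d$,
$$\Lambda/2=\sup_{\omega,v}\big[\omega^\top Gv-\tfrac12v^\top D^{-1}v\big].$$
Take independent standard Gaussians $\zeta\in\mathbb R$, $g\in\mathbb R^N$, $h\in\mathbb R^d$, and define
$$U=\omega^\top Gv+\zeta|v|,\qquad V=|v|\,g^\top\omega+h^\top v,\qquad\phi(v)=\tfrac12v^\top D^{-1}v+\tfrac\theta2|v|^2.$$
Since $\mathbb E_\zeta e^{\theta\zeta|v|-\theta^2|v|^2/2}=1$ for each $v$, we have $e^{\theta\Lambda/2}\le\mathbb E_\zeta e^{\theta\sup(U-\phi)}$.

The covariance of $U$ minus that of $V$ is $(1-\omega^\top\omega')(|v||v'|-v^\top v')$. This is nonnegative and vanishes on the diagonal. By Slepian's lemma, applied on finite subsets and passed to the limit, $\sup(V-\phi)$ stochastically dominates $\sup(U-\phi)$.

The inequality $|g||v|\le\frac{|g|^2}{2(m+\theta)}+\frac{m+\theta}2|v|^2$ gives
$$\sup(V-\phi)\le\frac{|g|^2}{2(m+\theta)}+\frac12\sum_i\frac{h_i^2}{a_i-m}.$$
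Therefore
$$\mathbb Ee^{\theta\Lambda/2}\le\Big(1+\frac\theta m\Big)^{N/2}\prod_i\Big(\frac{a_i-m}{a_i-m-\theta}\Big)^{1/2}=\exp\Big(\frac12\int_m^{m+\theta}z\Big).\qquad\square$$

On $[M/4,3M/4]$ we have $N/m\le4$ and $a_i-m\ge a_i/4$. Hence
$$z\le8\quad\text{on }[M/4,3M/4].\tag{5}$$

**Lemma 2.** *If $1\le\theta\le M/2$, then $\mathbb Ee^{\theta(\Lambda-2)}\ge M^{-C}e^{2H(\theta)}$.*

*Proof.* **Step 1: a residue formula.** Let $\tilde B=\tilde GD\tilde G^*$, where $\tilde G$ has standard complex Gaussian entries. By Wick's formula, $\mathbb E\operatorname{tr}B^k$ is a sum of nonnegative terms over pairings, and $\mathbb E\operatorname{tr}\tilde B^k$ is a subsum of it. So
$$N\,\mathbb Ee^{\theta\Lambda}\ge\mathbb E\operatorname{tr}e^{\theta\tilde B}.$$

We use three facts about Schur polynomials $s_\mu$, writing $(j|l)$ for the hook with arm $j$ and leg $l$. The first is from Hanlon et al. (1992), and the others are in Macdonald (1995, Chapter I).

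- $\mathbb E\,s_\mu(\tilde B)=s_\mu(D)\prod_{(i,i')\in\mu}(N+i'-i)$.
- $\operatorname{tr}\tilde B^k=\sum_{j+l=k-1}(-1)^ls_{(j|l)}(\tilde B)$.
- $\prod_i\frac{1+v/a_i}{1-u/a_i}=1+(u+v)\sum_{j,l\ge0}s_{(j|l)}(D)u^jv^l$ for $|u|<M$.

The first two give
$$\frac{\mathbb E\operatorname{tr}\tilde B^k}{k!}=\sum_{j+l=k-1}(-1)^l\binom{N+j}k s_{(j|l)}(D).$$
In the third, put $u=m+\theta$ and $v=-m$, multiply by $(1+\theta/m)^N$, and take the coefficient of $m^{-1}$. Comparing the two expressions yields
$$\theta\,\mathbb E\operatorname{tr}e^{\theta\tilde B}=\operatorname{Res}_{m=0}\Psi,\qquad\Psi(m)=\Big(1+\frac\theta m\Big)^N\prod_i\frac{a_i-m}{a_i-m-\theta}.$$

**Step 2: the residue as a density.** Now fix $m$ to be the minimizer in the definition of $H(\theta)$. Then $\Psi(m)=e^{2H(\theta)+2\theta}$ and $z(m)=z(m+\theta)$. The interval $[m,m+\theta]$ is a sublevel set of $z$ of length at most $M/2$, so (5) gives $z(m)\le8$. With $c_i=a_i-m-\theta$, it follows that $N/m\le8$ and $\sum_i1/c_i\le8$.

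Define
$$\kappa(x)=\begin{cases}Ne^{-m|x|},&x\le0,\\ \sum_ie^{-c_ix},&x>0,\end{cases}\qquad\ell(x)=\frac{1-e^{-\theta|x|}}{|x|}\,\kappa(x),\qquad\ell(0)=N\theta.$$
Let $Z$ be compound Poisson with jump intensity $\ell$, and let $J$ be its number of jumps. Frullani's integral gives
$$\mathbb Ee^{sZ}=\Psi(m+s)/\Psi(m),\qquad\mathbb EJ=\log\Psi(m)\le8\theta.$$
Since $m$ is a minimizer, $\mathbb EZ=0$.

Apart from an atom at zero, $Z$ has the density $f=\Psi(m)^{-1}\sum_{j\ge1}\ell^{*j}/j!$. Its Laplace transform is rational, and its part on $x<0$ comes from the pole at $s=-m$. Partial fractions and the series give, respectively,
$$f(0^-)=\frac{\operatorname{Res}_0\Psi}{\Psi(m)},\qquad f(0^-)=\mathbb E\,\frac{\ell(-Z)}{J+1}.$$
As $N,\theta\le M$, it remains to show that $f(0^-)\ge M^{-C}$.

**Step 3: the density is not small.** Put $\tau(y)=\int_y^\infty x\ell(x)\,dx$ for $y>0$, and $\tau(y)=\int_{-\infty}^y|x|\ell(x)\,dx$ for $y\le0$. The bounds of Step 2 give $\tau\le8$ and $\tau\le8\kappa$. Since $\theta\ge1$, we also have $\ell(y)\ge\kappa(y)/(1+|y|)$.

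The Poisson identity $\mathbb E[Z\varphi(Z)]=\int x\ell(x)\,\mathbb E\varphi(Z+x)\,dx$, together with $\int x\ell=0$, gives
$$\tfrac12\mathbb E|Z|=\int x\ell(x)\big(\mathbb P[Z+x\ge0]-\mathbb P[Z\ge0]\big)\,dx=\mathbb E\,\tau(-Z).$$
By Cauchy–Schwarz,
$$\big(\tfrac12\mathbb E|Z|\big)^2\le64\,f(0^-)\;\mathbb E[(1+|Z|)(J+1)].$$

For $j\ge1$ we have $\int|x|^j\ell\le2(j-1)!\,8^j$. Hence $\mathbb EZ^4\le C$, and the last expectation above is at most $CM$. Also
$$\mathbb EZ^2\ge m^{-2}-(m+\theta)^{-2}\ge M^{-3}.$$
Thus $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge cM^{-9/2}$, and $f(0^-)\ge M^{-C}$. $\square$

### A.3 Proposition 1

**(a)** Apply Jensen's inequality to Lemma 1 and let $\theta\downarrow0$. This gives $\mathbb E\Lambda\le z(m)$ for every $m$. Since $a_i-n=1/p_i$, we have $z(n)=N/n+\sum_i p_i$.

**(b)** A convex function of a Gaussian vector is at most its mean with probability at least $1/2$ (Kwapień, 1994). The function $\Lambda=\|GD^{1/2}\|^2$ is convex in $G$. It also lies in $(\mathbb E\Lambda,2)$ with positive probability.

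**(c)** Take $m=n-\theta$ with $\theta<n$. Then
$$H(\theta)\le-\frac N2\log\Big(1-\frac\theta n\Big)+\frac12\sum_i\log(1+\theta p_i)-\theta\le-\frac n2\log\Big(1-\frac\theta n\Big)-\frac\theta2.\tag{6}$$
Markov's inequality with $\theta=n\epsilon/(1+\epsilon)$ gives
$$\mathbb P[\Lambda\ge2+\epsilon]\le e^{-\frac n2(\epsilon-\log(1+\epsilon))}\le e^{-n\epsilon^2/(4(1+\epsilon))}.$$
For $\epsilon=2/\lambda-2$, the last exponent is $-n(1-\lambda)^2/(\lambda(2-\lambda))\le-n(1-\lambda)^2$.

**(d)** Since $D^{-1}=nI+\Pi^{-1}$,
$$(I-DW)^K\Pi^{1/2}=D^{1/2}(I-A)^{K-1}\big[D^{1/2}\Pi^{-1/2}-D^{1/2}(W-nI)\Pi^{1/2}\big].$$
Put $\rho=\max(1,\Lambda-1)$, which bounds $\|I-A\|$, and $Y=n^{-1/2}\|D^{1/2}(W-nI)\Pi^{1/2}\|_F$. Using $D\preceq\Pi$ and $D\preceq I/n$,
$$\sqrt{R_K}\le\rho^{K-1}\big(\sqrt{\operatorname{tr}D}+Y\big).\tag{7}$$

For $\sigma=0$ we have $\mathbb E[W\Pi W]=N(n\Pi+I)$ and $D(n\Pi+I)=\Pi$. These identities give
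$$L_1=1-N\operatorname{tr}(D\Pi)=\frac{1+N\operatorname{tr}D}n\ge\operatorname{tr}D.$$
The entries of $W-nI$ have second moment $N$ off the diagonal and $2N+1$ on it. So
$$n\,\mathbb EY^2=N\operatorname{tr}D+n\operatorname{tr}(D\Pi)=1+(N-1)\operatorname{tr}D\le nL_1.$$
On $\{\Lambda\le2\}$ we have $\rho=1$, and squaring (7) proves the claim. $\square$

### A.4 Proposition 2

We use Theorem 2.4 and Remark 2.5 of Lee and Schnelli (2016), which read as follows in our notation. Let $G$ have i.i.d. centered entries with variance one and subexponential tails, and let $d/N$ have a positive finite limit. Let the diagonal entries of $ND$ be bounded above and away from zero. Suppose that the minimizer $m_*$ of $z$ satisfies $\limsup m_*/M<1$. Then
$$\big(N^2z''(m_*)/2\big)^{-1/3}N^{2/3}\big(\lambda_{\max}(GDG^\top)-z_*\big)$$
converges in law to $F_1$.

Along a regular sequence, $M-n$, $M$ and $r$ are all of order $N$. We have
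$$z(n)=2-\frac1n,\qquad z'(n)=tN^{-4/3}+O(N^{-2}),\qquad z''(n)=\frac{2\chi}{N^2}+O(N^{-3}).$$
For $|m-n|\le cN$, moreover, $z''=O(N^{-2})$ and $z'''=O(N^{-3})$.

**(a)** For bounded $t$, Taylor expansion gives
$$m_*=n+O(N^{2/3}),\qquad z_*=2-\frac{t^2}{4\chi}N^{-2/3}+O(N^{-1}).$$
The cited theorem therefore applies, with $N^2z''(m_*)/2=\chi+o(1)$. Evaluate the limit law at $2/\lambda=2+2\delta N^{-2/3}+O(N^{-4/3})$.

For uniform inputs, (3) gives $\Gamma=3I/(N+d-\frac15)$. So $\Lambda=(1+O(1/N))\,\lambda_{\max}(GDG^\top)$, with $G=\sqrt3X$ and $D=I/(n+d)$. The same theorem applies.

**(b)** Integrate $z-2$ over the interval of length $\theta\le cN$ that has an endpoint at $n$ and lies on the side where $z$ initially decreases. This gives
$$H(\theta)\le-\tfrac14|z'(n)|\theta^2+C\theta^3/N^2.\tag{8}$$
For $\theta=N^{2/3}$, the right side is $-|t|/4+O(1)$. Lemma 1 gives $\mathbb P[\Lambda\ge2]\le e^{H(\theta)}\to0$. $\square$

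### A.5 Proposition 3

**Upper bound.** Since $\rho^{4K}\le1+e^{4K(\Lambda-2)}$, Lemma 1 gives $\mathbb E\rho^{4K}\le1+e^{H(8K)}$. The variable $Y$ is the Euclidean norm of a vector of Gaussian polynomials of degree two. Hypercontractivity gives $\|Y\|_4\le3\|Y\|_2\le3\sqrt{L_1}$. Now apply Cauchy–Schwarz to the square of (7).

**Lower bound.** Put $\theta=K/3$. On $\{\Lambda>18\}$ we have $\theta(\Lambda-2)\le2\theta(\Lambda-10)$. By Lemma 1 and (5), $\mathbb Ee^{2\theta\Lambda}\le e^{16\theta}$. So this event contributes at most 1 to $\mathbb Ee^{\theta(\Lambda-2)}$, and so does $\{\Lambda<2\}$.

On $\mathcal E=\{2\le\Lambda\le18\}$, concavity gives $\log(\Lambda-1)\ge(\Lambda-2)/6$. Lemma 2 then yields
$$\mathbb E\big[(\Lambda-1)^{2K}\mathbf 1_{\mathcal E}\big]\ge M^{-C}e^{2H(K/3)}-2.\tag{9}$$

Let $v$ be a unit top eigenvector of $A$. From (4) and $D\preceq\Pi$,
$$R_K\ge\operatorname{tr}[D(I-A)^{2K}]\ge(\Lambda-1)^{2K}\,v^\top Dv.$$
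To bound $v^\top Dv$, split the coordinates into $S=\{i:1/a_i>1/(400M)\}$ and its complement. Then $|S|\le400M$.

For any $D'\succeq0$, Gordon's inequality and Gaussian concentration give
$$\|GD'^{1/2}\|\le\sqrt{\operatorname{tr}D'}+\|D'\|^{1/2}(\sqrt N+s)$$
with probability at least $1-e^{-s^2/2}$. Take $s=3\sqrt M$. Outside an event of probability $2e^{-9M/2}$, we obtain
$$\|G_S\|\le24\sqrt M,\qquad\|G_{S^c}D_{S^c}^{1/2}\|\le1.2.$$
On the remaining part of $\mathcal E$,
$$\sqrt2\le|GD^{1/2}v|\le24\sqrt{M\,v^\top Dv}+1.2,$$
so $v^\top Dv\ge1/(14400M)$. The exceptional event contributes at most $2\cdot17^{2K}e^{-9M/2}\le2$ to (9). This proves (2).

**(a)** By (6), $H(\theta)\le\theta^2/(2n)$ for $\theta\le n/2$. For $K\le\sqrt N/16$ this gives $H(8K)\le1/8$, and $16\sqrt{1+e^{1/8}}<24$.

For the example, take $p_1=N^{-1/2}$ and split the remaining mass equally among $N^2$ further directions. Then $M=n+\sqrt N$ and $z(m)\ge N/m+1-CN^{-1/2}$. Also
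$$\int_m^{m+\theta}\frac Ns\,ds\ge N\log\frac M{M-\theta}\ge\frac{N\theta}M+\frac{N\theta^2}{2M^2}.$$
Hence $H(\theta)\ge c\theta^2/N-C\theta/\sqrt N$, and (2) gives the claim.

**(b)** We have $z'(n)=(N-r)/(Nr)+O(N^{-2})$. So (8) gives $H(8K)\le C$ in the first range of $K$.

For the second range, note that $z''\ge2N/M^3\ge c/N^2$ on all of $(0,M)$. This strong convexity implies
$$2-z_*\le\frac1n+CN^2z'(n)^2,\qquad H(\theta)\ge-\frac\theta2(2-z_*)+\frac{c\,\theta^3}{N^2}.$$
For $C'$ large it follows that $H(K/3)\ge cK^3/N^2-C$, and (2) gives $L_K\ge N$. $\square$

### A.6 Proposition 4

For $T\propto I$ and $\sigma=0$, equation (3) gives
$$\Gamma=\Sigma\big((N-1)\Sigma^2+\mathbb E[|x|^2xx^\top]\big)^{-1}.\tag{10}$$

**(a)** On the unit sphere this is $\Gamma=((N-1)\Sigma+I)^{-1}$. The matrix $Q=\sum_i\Gamma^{1/2}x_ix_i^\top\Gamma^{1/2}$ has norm $\Lambda$. Its summands are independent, positive semidefinite and of norm at most 1. Its mean $N\Gamma\Sigma$ has norm at most 1 and trace at most $N$.

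For such sums, $\mathbb E\operatorname{tr}e^{\theta Q}\le\operatorname{tr}\exp((e^\theta-1)\mathbb EQ)$ (Tropp, 2015, Chapter 5). Subtract $d$ from both sides and use convexity on $[0,1]$ to get
$$\mathbb E[e^{\theta\Lambda}-1]\le N\big(e^{e^\theta-1}-1\big).$$
Taking $\theta=\log s$ with $s>1$ gives $\mathbb P[\Lambda\ge s]\le Ne^s/(s^s-1)$. At $s=2/\lambda=\frac2{2-\varepsilon}\frac{\log N}{\log\log N}$, this tends to zero.

For uniform one-hot inputs in dimension $d=jN$, the matrix $\Gamma$ is a multiple of the identity, with factor tending to $j/(j+1)$. So $\Lambda$ is this factor times the largest number of occurrences of one input. That number is $(1+o(1))\log N/\log\log N$ with probability tending to 1 (Raab and Steger, 1998). Choose $j$ with $(2+\varepsilon)j/(j+1)>2$.

**(b)** Let $v=(1,1)^\top$. Draw $x=\delta v$ with probability $1-q$, and each of $(1,0)^\top$ and $(4,1)^\top$ with probability $q/2$. Let $\delta\to0$ and then $q\to0$. By (10),
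$$\Gamma\to\begin{pmatrix}1&4\\0&1\end{pmatrix}\begin{pmatrix}1&0\\0&1/17\end{pmatrix}\begin{pmatrix}1&4\\0&1\end{pmatrix}^{-1},\qquad v^\top\Gamma v\to-\frac{46}{17}.$$
We can therefore choose $q,\delta>0$ with $(1-q)^N\ge1-\varepsilon$ and $v^\top\Gamma v<0$.

With probability $(1-q)^N$, all context inputs equal $\delta v$. The residuals are then equal and almost surely nonzero. Each application of the layer multiplies them by $1-\lambda N\delta^2v^\top\Gamma v$, which exceeds 1 for every $\lambda>0$. $\square$
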